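\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont,mathpazo}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Diff}{\operatorname{Diff}^{+}}
\newcommand{\DD}{\mathcal D}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Two-marginal projections of multi-marginal $c$-cyclically monotone sets and bounded products of Brenier maps}
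\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For classical costs on the real line, the two-marginal projections of a multi-marginal $c$-cyclically monotone set are monotone. Bartz, Bauschke and Wang showed that this fails in higher dimensions, where one meets compositions of gradients of convex functions instead. We determine which diffeomorphisms are such compositions in every dimension $d\geq3$: there is a number $k(d)$ such that every orientation-preserving diffeomorphism of $\RR^d$ is exactly the composition of $k(d)$ gradients of smooth strictly convex functions. This is a nonlinear counterpart of Ballantine's theorem on products of positive definite matrices. On compact sets $O(d^3)$ factors suffice, and at least $d$ are needed. In the plane no bound exists. It follows that, for a sufficiently long chain of classical costs, every orientation-preserving diffeomorphism is a two-marginal projection of a regular $c$-splitting set if and only if $d\neq2$.
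\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 49Q22, 57S05; Secondary 26B25, 47H05, 58D05.

\noindent{\bfseries Keywords:} Brenier map, $c$-splitting set, cyclically monotone, diffeomorphism, factorization, multi-marginal, optimal transport.}

\section{Introduction}

Optimal plans in multi-marginal transport live on $c$-cyclically monotone subsets $\Gamma$ of a product $X_1\times\cdots\times X_N$. One would like to understand such a set through its projections $\Gamma_{i,j}\subseteq X_i\times X_j$, because two marginals are well understood: for the inner product on $\RR^d$, the theorems of Rockafellar \cite{Roc} and Brenier \cite{Bre} describe cyclically monotone sets and optimal maps in terms of gradients of convex functions. Bartz, Bauschke and Wang \cite{BBW} took this route for sums of two-marginal costs. They built explicit $c$-splitting potentials whenever the projections are cyclically monotone. For classical costs on the line this is always so, by a result going back to Carlier \cite{Car}. In the plane, however, all projections may fail to be monotone \cite[Example~3.5]{BBW}. What, then, can a two-marginal projection be?

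For the cost $\sum_{i<j}\scal{x_i}{x_j}$, each coordinate on $\Gamma$ is the gradient of a convex function of $x_1+\cdots+x_N$ (see \cite{KS,GS,BBPW}), so a projection is a composition of two cyclically monotone mappings. For the chain cost
\begin{equation}\label{chain}
c(x_1,\ldots,x_N)=\sum_{i=1}^{N-1}\scal{x_i}{x_{i+1}},
\end{equation}
the projection $\Gamma_{1,N}$ is a composition of $N-1$ of them. The question is thus how much of monotonicity survives a fixed number of compositions. For linear maps it was settled by Ballantine \cite{Bal}: a real matrix with positive determinant is a product of five positive definite matrices. Abdelgalil and Georgiou \cite{AG1} interpreted such products as the holonomy of optimal transport between Gaussian measures. For nonlinear maps the closest result, to our knowledge, is the density of the group generated by optimal maps on a compact manifold \cite{AG2}, with no bound on the number of factors.

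We prove that Ballantine's theorem has a full nonlinear counterpart in every dimension except two. If $d\geq3$, then every orientation-preserving diffeomorphism of $\RR^d$ is an exact product of a number of gradients of convex functions which depends only on $d$ (Theorem~\ref{main}). Nothing is assumed about its derivatives or its behaviour at infinity. Hence orientation is the only trace of monotonicity left in $\Gamma_{1,N}$ once $N$ is large (Theorem~\ref{projections}). In the plane, a winding number survives for every $N$.

The proof passes through maps which change a single coordinate. Locally, a diffeomorphism is a product of $d$ such maps and a linear map \cite[Theorem~10.7]{Rud}. Their global products go back to a question of Ulam, studied in the plane by Eggleston \cite{Egg}. They also underlie the universality theorems for normalizing flows in \cite{Tes}, where the number of factors depends on the map. We show that for $d\geq3$ a fixed number of them represents every orientation-preserving diffeomorphism on every compact set (Theorem~\ref{sweep theorem}). There are two main steps. The first reduces the problem from a solid body to an arbitrarily thin neighbourhood of an arc. The second straightens an arbitrary arc in a bounded number of moves, which in $\RR^3$ requires untying it.

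The special role of the plane parallels results on the diameter of groups of volume-preserving maps \cite{Shn,ER}. Burago, Ivanov and Polterovich \cite{BIP} bounded all \emph{conjugation-invariant} norms on many diffeomorphism groups. Their theorem does not apply directly, since the class of gradients is not invariant under conjugation. We use it only in order to pass from compact sets to the whole space.

Section~2 states the main theorem and derives its multi-marginal form. Section~3 contains the reduction to segments, and Section~4 treats arcs and completes the proof on compact sets. Section~5 deals with the whole space. Section~6 gives examples, including the lower bounds. We close the introduction with notation.

Smooth means $C^\infty$, diffeomorphisms are smooth, and products of maps are compositions. We write $\Diff$ for the group of orientation-preserving diffeomorphisms of $\RR^d$. A diffeomorphism is \emph{supported in} an open set $U$ if it is the identity outside a compact subset of $U$. The group $\DD(U)$ consists of the diffeomorphisms joined to $\Id$ by a smooth isotopy which is the identity outside one compact subset of $U$. ``Near $K$'' means on a neighbourhood of $K$. We often write points as $(\xi,t)\in\RR^{d-1}\times\RR$ and call $t$ the \emph{height}. An \emph{arc} is a smooth embedding of a compact interval, by default $[0,1]$. Positive definite matrices are symmetric, $f^*$ is the Fenchel conjugate of $f$, and $q=\frac12\|\cdot\|^2$. As in \cite{BBW}, our signs correspond to maximizing the total cost.

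\section{Multi-marginal $c$-cyclically monotone sets and products of Brenier maps}

We first recall the two notions from multi-marginal transport that we need.

\begin{definition}
Let $c:(\RR^d)^N\to\RR$. A set $\Gamma\subseteq(\RR^d)^N$ is $c$-cyclically monotone if
\[
\sum_{j=1}^n c\big(x_1^{\pi_1(j)},\ldots,x_N^{\pi_N(j)}\big)\leq\sum_{j=1}^n c(x^j)
\]
for all $n$, all $x^1,\ldots,x^n\in\Gamma$ and all permutations $\pi_1,\ldots,\pi_N$ of $\{1,\ldots,n\}$. Functions $u_1,\ldots,u_N$ form a $c$-splitting tuple of $\Gamma$ if $c(x)\leq\sum_iu_i(x_i)$ everywhere, with equality on $\Gamma$.
\end{definition}

A set with a $c$-splitting tuple is $c$-cyclically monotone \cite[Fact~2.3]{BBW}. We call $\Gamma$ \emph{regular} if $\Gamma=\{(T_1x,\ldots,T_Nx)\mid x\in\RR^d\}$ for some diffeomorphisms $T_i$ of $\RR^d$.

\begin{definition}
A Brenier map is a diffeomorphism of $\RR^d$ of the form $\nabla f$, where $f$ is smooth and $\nabla^2f$ is everywhere positive definite.
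\end{definition}

\begin{remark}\label{closure}
By the Poincar\'e lemma, a diffeomorphism is a Brenier map exactly when its Jacobian matrix is everywhere positive definite. The class is therefore closed under inversion, under composition with translations, and under conjugation by dilations and rotations. It contains locally finite products of Brenier maps with disjoint compact supports. It also contains the \emph{radial maps} $x\mapsto\rho(\|x\|)x/\|x\|$, where $\rho$ is a diffeomorphism of $[0,\infty)$ which is linear near $0$.
\end{remark}

\begin{fact}[Ballantine \cite{Bal}]\label{ballantine}
Every real square matrix with positive determinant is a product of five positive definite matrices.
\end{fact}

Every product of Brenier maps belongs to $\Diff$. Our main result is a uniform converse.

\begin{theorem}\label{main}
Let $d\geq3$.
\begin{enumerate}
\item For every $T\in\Diff$ and every compact $K\subseteq\RR^d$, the map $T$ agrees near $K$ with a product of at most $Cd^3$ Brenier maps, where $C$ is an absolute constant.
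\item There is a number $k(d)$ such that every $T\in\Diff$ is a product of $k(d)$ Brenier maps on all of $\RR^d$. If $T\in\DD(\RR^d)$, the factors can be chosen with compact support.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section~4 and part (ii) in Section~5. Here is what the theorem says about projections.

\begin{theorem}\label{projections}
Let $c$ be the cost \eqref{chain}. For a diffeomorphism $T$ of $\RR^d$, the following assertions are equivalent:
\begin{enumerate}
\item $\gra T=\Gamma_{1,N}$ for a regular $c$-cyclically monotone set $\Gamma$.
\item $\gra T=\Gamma_{1,N}$ for a regular set $\Gamma$ with a smooth convex $c$-splitting tuple.
\item $T$ is a product of $N-1$ Brenier maps.
\end{enumerate}
If $d=1$, or if $d\geq3$ and $N>k(d)$, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{3}
\item $T$ preserves orientation.
\end{enumerate}
If $d=2$, or if $N\leq d$, then \textup{(iv)} does not imply \textup{(i)}.
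\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iii): Take $\pi_1=\cdots=\pi_i=\Id$ and $\pi_{i+1}=\cdots=\pi_N$. All terms cancel except those which couple $i$ and $i+1$, so $T_{i+1}T_i^{-1}$ is cyclically monotone. By Rockafellar's theorem \cite{Roc} it is a smooth selection of the subdifferential of a convex function, and hence is its gradient. Its Jacobian matrix is invertible, so it is a Brenier map. The product of these maps is $T_NT_1^{-1}=T$.

(iii)$\Rightarrow$(ii): Let $T=\nabla f_{N-1}\cdots\nabla f_1$ and $\Gamma=\{x\mid x_{i+1}=\nabla f_i(x_i),\ 1\leq i<N\}$. As in \cite[Theorem~2.7]{BBW}, adding the Young--Fenchel inequalities shows that
\begin{equation}\label{tuple}
u_1=f_1,\qquad u_i=f_{i-1}^*+f_i\quad(1<i<N),\qquad u_N=f_{N-1}^*
\end{equation}
is a $c$-splitting tuple with equality exactly on $\Gamma$.

(ii)$\Rightarrow$(i) was recalled above. For $d=1$, every element of $\Diff$ is a Brenier map. The remaining assertions follow from Theorem~\ref{main} and Examples~\ref{plane} and~\ref{jets}.
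\end{proof}

\begin{remark}
Let $d\geq3$, let $T\in\Diff$, and let $\mu$ be a compactly supported probability measure. Push $\mu$ forward successively by the factors in Theorem~\ref{main}(i). By \eqref{tuple}, the resulting marginals have a unique optimal plan for \eqref{chain}, and its projection to the first and last factors is $(\Id,T)_\#\mu$. In particular, if $T$ preserves $\mu$, then $T$ is the result of transporting $\mu$ optimally around a closed polygon of measures with at most $Cd^3$ sides.
\end{remark}

\section{Maps which change one coordinate and a reduction from compact sets to segments}

Throughout this section, $d\geq2$.

\begin{definition}
An $i$-slide is a map $x\mapsto x+\varphi(x)e_i$, where $\varphi\in C_c^\infty(\RR^d)$ and $1+\partial_i\varphi>0$. A sweep is a product $\sigma_1\cdots\sigma_{d-1}\sigma_d\,\sigma'_{d-1}\cdots\sigma'_1$, where $\sigma_i$ and $\sigma_i'$ are $i$-slides. It is a sweep in $U$ if all of its factors are supported in $U$. For $T\in\Diff$ and a compact set $K$, let $|T|_K$ be the least number of sweeps whose product agrees with $T$ near $K$.
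\end{definition}

Thus the $i$-slides are the compactly supported diffeomorphisms which change only the $i$th coordinate. The isotopy $\Id+s\varphi e_i$ shows that a slide supported in $U$ belongs to $\DD(U)$ and preserves each component of $U$. The inverse of a sweep is a sweep, so
\[
|ST|_K\leq|S|_{T(K)}+|T|_K\qquad\text{and}\qquad|T^{-1}|_{T(K)}=|T|_K.
\]
We shall repeatedly use the following property of diffeomorphisms $T$, $W$ and $\sigma$:
\begin{equation}\label{conj}
T=W\ \text{near the support of }\sigma\quad\Longrightarrow\quad T\sigma T^{-1}=W\sigma W^{-1}.
\end{equation}
An explicit formula connects slides with convex functions.

\begin{lemma}\label{three}
Every slide is a product of three Brenier maps.
\end{lemma}

\begin{proof}
After permuting coordinates, the slide is $\sigma(\xi,t)=(\xi,\phi(\xi,t))$. Fix $0<\lambda<\inf\partial_t\phi$ and set
\begin{equation}\label{fg}
f(\xi,t)=Mq(\xi)+\int_0^t\big(\phi(\xi,s)-\lambda s\big)\,ds,\qquad g(p)=\lambda f^*(p)+\tfrac12p_d^2.
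\end{equation}
The Hessian of the integral is bounded, because $\phi-t$ has compact support. Its last diagonal entry $\partial_t\phi-\lambda$ has a positive lower bound. For large $M$, therefore, $\nabla^2f$ is uniformly positive definite and $\nabla f$ is a Brenier map. Then $\nabla^2g$ is positive definite, and
\[
\nabla g\big(\nabla f(\xi,t)\big)=\lambda(\xi,t)+\big(0,\phi(\xi,t)-\lambda t\big)=\big(\lambda\xi,\phi(\xi,t)\big).
\]
Hence $\nabla g$ is a diffeomorphism as well. The third factor is $(\xi,t)\mapsto(\xi/\lambda,t)$.
\end{proof}

We use isotopy extension in the following form. As usual, it is obtained by extending the velocity to a compactly supported, $E$-valued, time-dependent vector field and integrating (see \cite[Chapter~8]{Hir}).

\begin{fact}\label{extension}
Let $E$ be a linear subspace of $\RR^d$, and let $s$ range over $[0,1]$.
\begin{enumerate}
\item Let $(F_s)$ be a smooth isotopy of $\RR^d$ with $F_0=\Id$ and $\partial_sF_s\in E$, and let $K$ be compact. Then some compactly supported diffeomorphism $G$, with $G-\Id$ valued in $E$, agrees with $F_1$ near $K$.
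\item Let $(\gamma_s)$ be a smooth family of arcs with $\partial_s\gamma_s\in E$. Then some such $G$ satisfies $G\gamma_0=\gamma_1$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{basic}
Let $K\subseteq\RR^d$ be compact.
\begin{enumerate}
\item If $F-\Id$ is smooth, has compact support, and $\|DF-\Id\|<1$ everywhere, then $F$ is a sweep.
\item We have $|F|_K\leq1$ if $F\in\Diff$ changes only one coordinate. The same holds if $F(x)=Px+b$ or $F(\xi,t)=(P(t)\xi+\eta(t),t)$, with smooth data and positive definite $P$.
\item For $T\in\Diff$ there is $\delta>0$ such that $|T|_C\leq6$ whenever $C$ is compact, meets $K$, and has diameter at most $\delta$.
\item Let $B_\alpha$ be finitely many disjoint boxes, that is, products of open intervals. Suppose that $K_\alpha\cup F_\alpha(K_\alpha)\subseteq B_\alpha$ and $|F_\alpha|_{K_\alpha}\leq m$ for every $\alpha$. Then a single product of $m$ sweeps agrees with $F_\alpha$ near $K_\alpha$ for every $\alpha$.
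\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $F_i$ have the first $i$ components of $F$ and the last $d-i$ components of $\Id$. Since $F_i-\Id$ is a strict contraction, $F_i$ is a diffeomorphism. The maps $F_iF_{i-1}^{-1}$ are $i$-slides with product $F$.

(ii): In the first case apply Fact~\ref{extension}(i) to $(1-s)\Id+sF$. In the other cases the maps $F_i$ belong to $\Diff$, because the leading principal minors of $P$ are positive. The first case then applies to each $F_iF_{i-1}^{-1}$.

(iii): Let $A$ be the affine approximation of $T$ at $x\in K$. Cutting off $A^{-1}T-\Id$ in a small ball about $x$ and using (i), we see that $A^{-1}T$ agrees with a sweep near $x$. By Fact~\ref{ballantine} and (ii), $A$ requires at most five sweeps on any compact set. Now take a Lebesgue number.

(iv): Choose a diffeomorphism $\RR^d\to B_\alpha$ of the form $x\mapsto(\theta_1(x_1),\ldots,\theta_d(x_d))$ which is the identity near $K_\alpha\cup F_\alpha(K_\alpha)$. Conjugation by it turns $i$-slides into $i$-slides supported in $B_\alpha$. Thus $F_\alpha$ agrees near $K_\alpha$ with a product of $m$ sweeps in $B_\alpha$. Corresponding factors for different $\alpha$ have disjoint supports and merge into single slides.
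\end{proof}

We need a standard covering from dimension theory. For $j=0,\ldots,n$, consider in $\RR^n$ the family of open \emph{cells} $\frac{j}{n+1}(1,\ldots,1)+z+(0,1)^n$, where $z\in\mathbb Z^n$. In each cell take the concentric closed \emph{cube} of side $1-\frac1{2(n+1)}$. Each coordinate of a point excludes that point from the interiors of the cubes of at most one family. Hence the interiors of the cubes of the $n+1$ families cover $\RR^n$, while the cells of each family are disjoint. By rescaling, the cells can be made as small as we wish.

The next lemma splits a vertical flow into motions inside the members of a given cover and motions along arbitrarily thin tubes. The number of pieces does not depend on how thin the tubes are.

\begin{lemma}\label{decomposition}
Let $Q=Q'\times J\subseteq\RR^{d-1}\times\RR$ be a bounded box, and let $\sigma$ be the time-one map of $\zeta e_d$, where $\zeta\in C_c^\infty(Q)$. Let $U_0,\ldots,U_m$ be open sets covering $\overline Q$. Then $\sigma=\sigma_1\cdots\sigma_d$, and there are finite sets $A_j\subseteq Q'$ with the following property. For every open set $V\supseteq L_j:=A_j\times\overline J$ we can write
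\[
\sigma_j=\kappa^{-1}\tau\kappa,\qquad\kappa=\kappa_0\cdots\kappa_m,
\]
where $\tau$ is a $d$-slide supported in $V$ and each $\kappa_l$ is a sweep in $U_l$.
\end{lemma}

\begin{proof}
Choose nonnegative $\psi_l\in C_c^\infty(U_l)$ with $\sum_l\psi_l=1$ on $\overline Q$. Let $Z\subseteq Q'$ be the projection of $\supp\zeta$. Take the $d$ families of cubes in $\RR^{d-1}$, numbered $1,\ldots,d$, and keep the cubes which meet $Z$. Choose the scale so small that their cells lie in $Q'$ and have diameter less than each distance from $\supp\psi_l$ to $\RR^d\setminus U_l$.

Let $\chi_1,\ldots,\chi_d$ be smooth functions with sum $1$ on $Z$, where $\chi_j$ is supported in the interiors of the cubes of the $j$th family. Let $\sigma_j$ be the time-one map of $\chi_j(\xi)\zeta e_d$. On the vertical line over $\xi$, it is the time-$\chi_j(\xi)$ map of $\zeta e_d$. Hence $\sigma=\sigma_1\cdots\sigma_d$.

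Fix $j$, and let $A_j$ be the set of centres $a$ of the cubes $C_a$ of the $j$th family. Let $\theta_a$ be a cutoff function supported in the cell of $C_a$ and equal to $1$ on $C_a$. For $r>0$, let $\kappa_l$ be the product of the time-$r$ maps of the vector fields
\[
-\sum_{a\in A_j}\theta_a(\xi)\,\psi_l(a,t)\,(\xi_i-a_i)\,e_i,\qquad i=1,\ldots,d-1.
\]
By the choice of scale, $\kappa_l$ is a sweep in $U_l$. It maps $C_a\times\RR$ into itself by the formula $\kappa_l(\xi,t)=(a+e^{-r\psi_l(a,t)}(\xi-a),t)$. Consequently,
\[
\kappa(\xi,t)=\big(a+e^{-r}(\xi-a),t\big)\qquad\text{on }C_a\times\overline J.
\]
These sets contain the support of $\sigma_j$. It follows that $\tau=\kappa\sigma_j\kappa^{-1}$ is a $d$-slide, and it is supported in $V$ when $r$ is large.
\end{proof}

\begin{proposition}\label{reduction}
Let $T$ be a compactly supported diffeomorphism. Suppose that $|T|_L\leq s$ for every set $L=A\times\overline J$, where $A\subseteq\RR^{d-1}$ is finite and $J$ is a bounded interval. Then
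\[
|T|_K\leq1+d\,(2s+30d+31)\qquad\text{for every compact }K.
\]
The same holds with any other coordinate direction in the role of $e_d$.
\end{proposition}

\begin{proof}
Choose $R>0$ such that $K+Re_d$ misses the support of $T$. Choose $\zeta\in C_c^\infty(\RR^d)$ equal to $-R$ near $K+[0,R]e_d$, and let $\sigma$ be the time-one map of $\zeta e_d$. Then
\[
T(x)=T\sigma T^{-1}(x+Re_d)\qquad\text{for $x$ near $K$.}
\]
The translation costs one sweep, so it remains to factor $T\sigma T^{-1}$.

Let $Q$ be a bounded box containing $\supp\zeta$. Take the $d+1$ families of cubes in $\RR^d$ and keep the cubes which meet $T(\overline Q)$. By Lemma~\ref{basic}(iii), we may choose the scale so that $|T^{-1}|_C\leq6$ for each of these cubes $C$. For $l=0,\ldots,d$, let $U_l$ be the union of the sets $T^{-1}(\operatorname{int}C)$ over the $l$th family. These open sets cover $\overline Q$.

We claim that \emph{if $\kappa_l$ is any sweep in $U_l$, then $T\kappa_lT^{-1}$ is a product of $15$ sweeps}. For each cube $C$ of the family choose a map $H_C(x)=\lambda_Cx+b_C$, with $\lambda_C>0$, such that $H_CT^{-1}(C)\subseteq C$. Then $|H_CT^{-1}|_C\leq7$. Lemma~\ref{basic}(iv), applied in the cells, gives a product $W$ of seven sweeps such that $WT=H_C$ on $T^{-1}(C)$ for every such $C$. Each slide in $\kappa_l$ preserves each $T^{-1}(\operatorname{int}C)$, and $H_C$ preserves the coordinate directions. Thus $\widetilde\kappa=(WT)\kappa_l(WT)^{-1}$ is a sweep. Since $T\kappa_lT^{-1}=W^{-1}\widetilde\kappa W$, the claim follows.

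Now apply Lemma~\ref{decomposition} to this cover. For each $j$, the hypothesis gives a product of $s$ sweeps which agrees with $T$ on some open set $V\supseteq L_j$. Write $\sigma_j=\kappa^{-1}\tau\kappa$ for this $V$. By \eqref{conj}, $T\tau T^{-1}$ is a product of $2s+1$ sweeps. By the claim, $T\kappa T^{-1}$ is a product of $15(d+1)$ sweeps. Hence $T\sigma_jT^{-1}$ is a product of $2s+30d+31$ sweeps, and we sum over $j$. Neither this argument nor Lemma~\ref{decomposition} depends on which coordinate is singled out.
\end{proof}

\section{Straightening arcs and the factorization on compact sets}

From now on $d\geq3$. Set $I=\{0\}\times[0,1]$. We write an arc as $\gamma=(\eta,h)$, where $h$ is its height, and say that $W$ \emph{straightens} $\gamma$ if $W\gamma(t)=(0,t)$ for all $t$.

\begin{lemma}\label{easy arc}
If $\eta$ is an embedding, then a product of two sweeps straightens $(\eta,h)$.
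\end{lemma}

\begin{proof}
Choose a smooth $\varphi$ with $\varphi(\eta(t))=t-h(t)$ for $t\in[0,1]$, and extend $\eta$ smoothly to $\RR$. Apply $(\xi,t)\mapsto(\xi,t+\varphi(\xi))$ and then $(\xi,t)\mapsto(\xi-\eta(t),t)$, using Lemma~\ref{basic}(ii).
\end{proof}

A map which fixes a segment may still twist around it many times. The next lemma shows that such twisting has bounded cost.

\begin{lemma}\label{framing}
If $F\in\Diff$ fixes $I$ pointwise, then $|F|_I\leq6d$. Consequently, if $T\in\Diff$ and each of the arcs $\gamma$ and $T\gamma$ is straightened by a product of $m$ sweeps, then
\begin{equation}\label{arc bound}
|T|_{\gamma([0,1])}\leq2m+6d.
\end{equation}
\end{lemma}

\begin{proof}
If a diffeomorphism maps $I$ onto itself, then along $I$ its derivative is block lower triangular with respect to $\RR^{d-1}\times\RR$. Call the upper left block its \emph{normal part}. Normal parts multiply under composition. For a unit vector $v\in\RR^{d-1}$, put $R_v=\Id-2vv^{\top}$.

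Let $v(t)$ be a smooth path of unit vectors, let $\lambda>0$ be a Lipschitz constant for it, and set $\eta(t)=\int_0^te^{\lambda u}v(u)\,du$. Then $\eta$ is an arc, since $\eta'\neq0$ and, for $s<t$,
\[
\scal{\eta(t)-\eta(s)}{v(t)}\geq\int_s^te^{\lambda u}\big(1-\lambda(t-u)\big)\,du=(t-s)e^{\lambda s}>0.
\]
Extend $\eta$ smoothly to $\RR$. Using a tubular neighbourhood, choose a smooth $\varphi$ on $\RR^{d-1}$ such that $\varphi(\eta(t))=t$ and $\nabla\varphi(\eta(t))$ is parallel to $v(t)$ for $t\in[0,1]$. Let $G_v$ be the result of applying, in this order,
\[
(\xi,t)\mapsto(\xi+\eta(t),t),\qquad(\xi,t)\mapsto(\xi,t+1-2\varphi(\xi)),\qquad(\xi,t)\mapsto(\xi-\eta(1-t),t).
\]
Then $|G_v|_I\leq3$ and $G_v(0,t)=(0,1-t)$. The normal part of $G_v$ is $\Id-2\eta'(t)\nabla\varphi(\eta(t))^{\top}=R_{v(t)}$. Given a second path $w$, the map $G_{w(1-\cdot)}G_v$ therefore fixes $I$ pointwise, has normal part $R_{w(t)}R_{v(t)}$, and costs at most six sweeps.

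Next, every smooth path $O(t)$ in $SO(n)$, $n\geq2$, is a product of $n-1$ smooth paths of the form $R_wR_v$. For $n=2$, choose a smooth angle of rotation and halve it. For $n\geq3$, Sard's theorem gives a unit vector $p\neq e_n$ off the path $O(t)e_n$. Let $v$ and $w$ be the unit vectors in the directions $Oe_n-p$ and $p-e_n$. Then $R_wR_vO$ fixes $e_n$, and induction applies.

The normal part of $F$ has positive determinant, so it equals $P(t)O(t)$ with $P(t)$ positive definite and $O(t)\in SO(d-1)$. By the above and Lemma~\ref{basic}(ii), composing $F$ with $6(d-2)+1$ sweeps makes its normal part equal to $\Id$. Let $b(t)$ be the lower left block of the resulting derivative, extended to a compactly supported smooth function. If $\theta$ is a cutoff function equal to $1$ near $0$ and $\varepsilon$ is small, then $(\xi,t)\mapsto(\xi,t-\theta(\xi/\varepsilon)b(t)\xi)$ is a slide. Composing with it yields a map $\widetilde F$ with $\widetilde F=\Id$ and $D\widetilde F=\Id$ on $I$.

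On the $\varepsilon$-neighbourhood of $I$ we have $\widetilde F-\Id=O(\varepsilon^2)$ and $D\widetilde F-\Id=O(\varepsilon)$. Multiply $\widetilde F-\Id$ by a cutoff function supported there, equal to $1$ near $I$, with gradient $O(1/\varepsilon)$. Lemma~\ref{basic}(i) gives $|\widetilde F|_I\leq1$. Hence $|F|_I\leq6(d-2)+3$.

Finally, if $W_1$ and $W_2$ straighten $\gamma$ and $T\gamma$, then \eqref{arc bound} follows by taking $F=W_2TW_1^{-1}$.
\end{proof}

For $d\geq4$, Lemma~\ref{easy arc} applies to a generic arc. For $d=3$ the plane curve $\eta$ has crossings, and we need two more lemmas. Call a compactly supported diffeomorphism of $\RR^3$ \emph{horizontal} if it preserves height.

\begin{lemma}\label{horizontal}
If $T$ is horizontal, then $|T|_K\leq496$ for every compact $K\subseteq\RR^3$.
\end{lemma}

\begin{proof}
Let $L=\overline J\times A$ be a finite union of segments parallel to $e_1$. The segments of a given height lie on a single arc $\gamma$ in the plane at that height. The arc $T\gamma$ lies in the same plane, so Lemma~\ref{easy arc} applies to both. By \eqref{arc bound}, $|T|_{\gamma([0,1])}\leq22$. The finitely many planes involved lie in disjoint open slabs, and Lemma~\ref{basic}(iv) gives $|T|_L\leq22$. Now apply Proposition~\ref{reduction} in the direction $e_1$.
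\end{proof}

We call a smooth function $h:[0,1]\to\RR$ \emph{damped} if there are $0=t_0<\cdots<t_n=1$ such that $h'$ vanishes only at $t_1,\ldots,t_{n-1}$, the values $h(t_k)$ alternate in sign, and $|h(t_0)|>\cdots>|h(t_n)|$. An arc with damped height can be untied by a single horizontal map.

\begin{lemma}\label{damped}
Let $\gamma_0=(\eta_0,h)$ and $\gamma_1=(\eta_1,h)$ be arcs in $\RR^3$ with the same damped height. Then $G\gamma_0=\gamma_1$ for some horizontal $G$.
\end{lemma}

\begin{proof}
We prove the assertion for the restrictions to $[0,t_k]$ by induction on $k$. By Fact~\ref{extension}(ii), it suffices to join these restrictions by a smooth family of arcs $(\eta_s,h)$.

It is even enough that the members of the family be injective, and immersions away from $t_k$. This is clear for $k=n$, as $h'(1)\neq0$. For $k<n$, the plane curve $s\mapsto\eta_s'(t_k)$ has nonzero endpoints. By Sard's theorem, a small perturbation of the family near $t=t_k$, which leaves $s=0,1$ unchanged, makes this curve miss the origin. Injectivity persists by compactness and because $h$ is strictly monotone on $[t_{k-1},t_k]$.

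For $k=1$, linear interpolation is such a family. Suppose that the assertion holds for some $k<n$. After applying a horizontal map, $\gamma_0=\gamma_1$ on $[0,t_k]$. The $C^1$-distance between the arcs on $[0,t_k+2\varepsilon]$ then tends to $0$ with $\varepsilon$. As $\gamma_1$ is bi-Lipschitz, linear interpolation on this interval consists of arcs when $\varepsilon$ is small. After another horizontal map we may thus assume that $\gamma_0=\gamma_1$ on $[0,t_k+2\varepsilon]$.

Put $a=t_k+\varepsilon$ and $Z=h([a,t_{k+1}])$. Since $h$ is damped, $Z$ lies strictly between $h(t_{j-1})$ and $h(t_j)$ for every $1\leq j\leq k$. Therefore the part of $\gamma_1([0,a))$ with height in $Z$ consists of $k$ disjoint smooth graphs over $Z$. By isotopy extension in the plane, there are a $k$-point set $S\subseteq\RR^2$ and a smooth family of diffeomorphisms $g_z$ of $\RR^2$, $z\in Z$, such that these graphs pass through $g_z(S)$ at height $z$. Then
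\[
\omega_i(t)=g_{h(t)}^{-1}\big(\eta_i(t)\big),\qquad t\in[a,t_{k+1}],\quad i=0,1,
\]
are smooth paths in $\RR^2\setminus S$ which agree near $a$. They are joined by a smooth family of paths $\omega_s$ in $\RR^2\setminus S$, all equal near $a$: retract $\omega_0$ along itself into the common initial part, and then extend along $\omega_1$. Set $\eta_s(t)=g_{h(t)}(\omega_s(t))$ on $[a,t_{k+1}]$ and $\eta_s=\eta_1$ on $[0,a]$. Each $(\eta_s,h)$ is injective, and is an immersion away from $t_{k+1}$. This completes the induction.
\end{proof}

\begin{proposition}\label{all arcs}
Every arc in $\RR^d$, $d\geq3$, is straightened by a product of $500$ sweeps.
\end{proposition}

\begin{proof}
Let $\gamma=(\eta,h)$. Fix a smooth $\varphi$ with $\varphi(\gamma(t))=t$ and a cutoff function $\theta$ equal to $1$ near the arc. If $w:\RR\to\RR^d$ is $C^1$-small, then $x\mapsto x+\theta(x)w(\varphi(x))$ is a sweep which takes $\gamma$ to $\gamma+w$. By general position (see \cite[Chapters~II and~III]{GG}), after one sweep we may assume that $\eta$ is an embedding if $d\geq4$. Lemma~\ref{easy arc} then finishes the proof. If $d=3$, we may instead assume that $\eta$ is an immersion with finitely many double points and no triple points.

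At each double point, one of the two parameters has the greater height. Call it upper, and call the other lower. Choose a damped function $\widetilde h$ which is positive at the upper parameters and negative at the lower ones. To do so, include all these parameters among the $t_k$ and insert further points to make the signs alternate. (This is the bridge position of knot theory, with a special choice of heights.) The maps $(\eta,(1-s)h+s\widetilde h)$ are arcs, because the order of the heights at each double point does not change. By Fact~\ref{extension}(ii), a single $3$-slide takes $\gamma$ to $(\eta,\widetilde h)$. By Lemmas~\ref{damped} and~\ref{horizontal}, $496$ sweeps take this arc to $t\mapsto(t,0,\widetilde h(t))$. Two more sweeps straighten it, by Lemma~\ref{easy arc}.
\end{proof}

\begin{theorem}\label{sweep theorem}
Let $d\geq3$, let $T\in\Diff$, and let $K$ be compact. Then $|T|_K\leq1+d\,(42d+2031)$. In particular, $T$ agrees near $K$ with a product of $O(d^3)$ diffeomorphisms, each of which changes only one coordinate.
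\end{theorem}

\begin{proof}
The maps $x\mapsto(T(sx)-T(0))/s+sT(0)$ join $T$ smoothly to $DT(0)$, which is joined to $\Id$ by invertible matrices. By Fact~\ref{extension}(i), we may therefore assume that $T$ has compact support. A finite union $L=A\times\overline J$ of vertical segments lies on a single arc, since we can join upper ends and lower ends alternately by disjoint arcs. Proposition~\ref{all arcs} and \eqref{arc bound} give $|T|_L\leq1000+6d$. Now apply Proposition~\ref{reduction}.
\end{proof}

By Lemma~\ref{three}, a sweep is a product of $3(2d-1)$ Brenier maps. This proves Theorem~\ref{main}(i).

\section{The factorization on the whole space}

We shall use the following known results.

\begin{fact}\label{groups}
Let $M$ be $\RR^d$ or an open spherical shell in $\RR^d$, where $d\geq2$.
\begin{enumerate}
\item The group $\DD(M)$ is generated by the subgroups $\DD(B)$, where $B\subseteq M$ is an open ball.
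\item For every $\sigma\in\DD(M)\setminus\{\Id\}$ there is a number $n$ such that every element of $\DD(M)$ is a product of at most $n$ conjugates, in $\DD(M)$, of $\sigma$ and $\sigma^{-1}$.
\end{enumerate}
\end{fact}

Part (i) is the fragmentation lemma \cite[Chapter~2]{Ban}. For (ii), the group $\DD(M)$ is simple by Thurston's theorem \cite{Thu,Ban}, so the number of conjugates needed defines a conjugation-invariant norm. Every such norm is bounded by \cite[Theorem~1.17]{BIP}, which covers both $\RR^d$ and $S^{d-1}\times\RR$.

For an open set $U$, let $\ell_U(F)\in\{0,1,\ldots,\infty\}$ be the least number of Brenier maps supported in $U$ whose product is $F$. We continue to assume that $d\geq3$.

\begin{lemma}\label{ball}
There is a number $k_1(d)$ such that $\ell_B\leq k_1(d)$ on $\DD(B)$ whenever $B$ is an open ball or $B=\RR^d$.
\end{lemma}

\begin{proof}
We first note that a Brenier map $\nabla f$ agrees on any ball $\{\|x\|\leq R\}$ with a compactly supported one. Let $\theta$ be a cutoff function equal to $1$ for $\|x\|\leq R+1$ and to $0$ for $\|x\|\geq R+2$. Choose a smooth function $\rho$ which vanishes on $[0,R]$, has $\rho'>0$ on $(R,\infty)$, and equals $r$ for large $r$. We can also make $\rho'(r)$ and $\rho(r)/r$ as large as we wish on $[R+1,R+2]$. Then $\nabla(\theta f)(x)+\rho(\|x\|)x/\|x\|$ has a positive definite Jacobian matrix and equals $x$ far from the origin. It is the required map.

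Fix a compactly supported radial map $\beta\neq\Id$, and let $G\in\DD(\RR^d)$. By Theorem~\ref{main}(i) and the previous paragraph, $G$ agrees near the support of $\beta$ with a product of at most $Cd^3$ compactly supported Brenier maps. By \eqref{conj}, $\ell_{\RR^d}(G\beta G^{-1})\leq2Cd^3+1$. Fact~\ref{groups}(ii) now bounds $\ell_{\RR^d}$ on $\DD(\RR^d)$.

Finally, let $F\in\DD(B)$, where we may assume that the ball $B$ is centred at $0$. For small $\varepsilon$, conjugation by $\varepsilon\Id$ turns a given factorization of $F$ into a factorization of $F_\varepsilon=\varepsilon F(\cdot/\varepsilon)$ by Brenier maps supported in $B$. Let $W$ be a radial map supported in $B$ and equal to $\varepsilon\Id$ near the support of $F$. Then $F=W^{-1}F_\varepsilon W$, so $\ell_B(F)\leq\ell_{\RR^d}(F)+2$.
\end{proof}

\begin{lemma}\label{shell}
Let $\Omega=\{1<\|x\|<3\}$. Then $\ell_\Omega$ is bounded on $\DD(\Omega)$.
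\end{lemma}

\begin{proof}
For a unit vector $v$, put $\Omega_v=\Omega\setminus\RR_+v$. We first bound $\ell_\Omega$ on $\DD(\Omega_v)$, uniformly in $v$. By rotation we may take $v=e_d$. Let $B$ be the open ball of radius $\frac12$ about $2e_d$, let $\Sigma=\{1.9\leq\|x\|\leq2.1\}$, and let $K_0$ be the set of points of $\Sigma$ whose angle with $e_d$ is at least $\frac1{10}$. The closure of $\Sigma\setminus K_0$ lies in $B$. The vector field $Y(x)=-e_d+x_dx/\|x\|^2$ is tangent to the spheres about $0$, and off the vertical axis it strictly increases the angle with $e_d$. Hence the flow of a cutoff of $Y$ gives a fixed $G_0\in\DD(\Omega)$ with $G_0(K_0)\subseteq-B$. By Fact~\ref{groups}(i) and Lemma~\ref{ball}, $\ell_\Omega(G_0)$ is finite.

Let $F\in\DD(\Omega_{e_d})$, with an isotopy supported in a compact set $K\subseteq\Omega_{e_d}$. A radial map $G_2$ supported in $\Omega$ takes $K$ into $\Sigma\cap\Omega_{e_d}$. Multiply $Y$ by a nonnegative cutoff function supported in $B$ and equal to $1$ on $\Sigma\setminus K_0$. Its flow, at a large time, gives $G_1\in\DD(B)$ with $G_1G_2(K)\subseteq K_0$. Thus $G_0G_1G_2$ conjugates $F$ into $\DD(-B)$, and
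\begin{equation}\label{slit}
\ell_\Omega(F)\leq k_1(d)+2\big(\ell_\Omega(G_0)+k_1(d)+1\big).
\end{equation}

Now fix $\sigma\neq\Id$ as in Lemma~\ref{decomposition}, with $\overline Q\subseteq\Omega$, and let $G\in\DD(\Omega)$. Apply that lemma to $U_0=G^{-1}(\Omega_{e_d})$ and $U_1=G^{-1}(\Omega_{-e_d})$. Each $G(L_j)$ is a finite union of arcs. Since $d\geq3$, its radial projection misses a point $v_j$ of the unit sphere, by Sard's theorem. So we may take $V=G^{-1}(\Omega_{v_j})$. It follows that $G\sigma G^{-1}$ is a product of $5d$ maps, each of which lies in some $\DD(\Omega_v)$. By \eqref{slit}, $\ell_\Omega(G\sigma G^{-1})$ is bounded independently of $G$. Fact~\ref{groups}(ii) completes the proof.
\end{proof}

The last step is a standard splitting into two families of shells, used for example in \cite{LRM}.

\begin{proof}[Proof of Theorem~\ref{main}\textup{(ii)}]
The assertion about $\DD(\RR^d)$ is contained in Lemma~\ref{ball}. Let $T\in\Diff$. By part (i), we may assume that $T$ is the identity near the closed unit ball. Then $T_s(x)=T(sx)/s$, with $T_0=\Id$, is a smooth isotopy which fixes that ball pointwise. Choose inductively $1=r_0<r_1<\cdots$, tending to infinity, such that for odd $n$ the compact set $\bigcup_sT_s(\{\|x\|=r_n\})$ lies in the shell $\{r_{n-1}<\|x\|<r_{n+1}\}$. Multiply the velocity field of $T_s$ by a sum of cutoff functions, one supported in each of these shells and equal to $1$ near the corresponding compact set. Let $P_s$ be the resulting isotopy.

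The isotopy $P_s$ is the identity on the unit ball and near each sphere $\|x\|=r_n$ with $n$ even. The isotopy $P_s^{-1}T_s$ is the identity on the unit ball and near each such sphere with $n$ odd. Hence, after conjugation by a suitable radial map, each of $P_1$ and $P_1^{-1}T$ is a locally finite product $\prod_{n\geq0}F_n$ with $F_n\in\DD(3^n\Omega)$. By Lemma~\ref{shell} and dilation, every $F_n$ is a product of the same number of Brenier maps supported in $3^n\Omega$, and this number depends only on $d$. By Remark~\ref{closure}, the $i$th factors of all the $F_n$ combine into one Brenier map. Thus $T=P_1(P_1^{-1}T)$ is a product of a number of Brenier maps which depends only on $d$.
\end{proof}

\section{Examples: the classical cost, the plane and a lower bound}

Our first example shows that formula \eqref{fg} also yields nonlinear, nonmonotone projections for the classical cost of \cite{BBW}, together with their potentials.

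\begin{example}
Let $d\geq2$, and let $f$ and $g$ be as in \eqref{fg}. The Hessians of $f^*$ and $g$ are bounded, so $h=\Lambda q-f^*-g$ is strongly convex for large $\Lambda$. Following Knott and Smith \cite{KS}, we add three Young--Fenchel inequalities at $p=(x_1+x_2+x_3)/\Lambda$ and obtain
\[
\tfrac12\|x_1+x_2+x_3\|^2\leq\Lambda\big(f(x_1)+g^*(x_2)+h^*(x_3)\big),
\]
with equality on $\Gamma=\{(\nabla f^*(p),\nabla g(p),\nabla h(p))\mid p\in\RR^d\}$. Thus $(\Lambda f-q,\Lambda g^*-q,\Lambda h^*-q)$ is a splitting tuple of $\Gamma$ for the cost $\sum_{i<j}\scal{x_i}{x_j}$. The projection $\Gamma_{1,2}$ is the graph of $(\xi,t)\mapsto(\lambda\xi,\phi(\xi,t))$. It is not monotone if $\|\nabla_\xi\phi\|^2>4\lambda\,\partial_t\phi$ at some point.
\end{example}

Both parts of Theorem~\ref{main} fail in the plane.

\begin{example}\label{plane}
Identify $\RR^2$ with $\mathbb C$, and let $T(z)=e^{i|z|^2}z$. Suppose that $T=\beta_k\cdots\beta_1$ on $\{|z|\leq R\}$, where the $\beta_j$ are Brenier maps. For $0<r\leq R$ put $z_0(r)=r$ and $z_j(r)=\beta_j\cdots\beta_1(r)-\beta_j\cdots\beta_1(0)$. Strict monotonicity gives $\operatorname{Re}(z_j/z_{j-1})>0$. The sum of the principal arguments of these $k$ quotients is a continuous argument of $z_k/z_0=e^{ir^2}$, and it stays in $(-k\pi/2,k\pi/2)$. Hence $k\geq R^2/\pi$. So there is no uniform bound on compact sets, and on the whole plane $T$ is not a finite product of Brenier maps at all. By contrast, the map $(z,t)\mapsto(T(z),t)$ of $\RR^3$ is a product of $k(3)$ Brenier maps.
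\end{example}

Unlike in Ballantine's theorem, the number of factors must grow with the dimension, even locally.

\begin{example}\label{jets}
Let $k<d$. If a product of $k$ Brenier maps fixes $0$, then after inserting translations each factor fixes $0$. The Taylor polynomial of order $r$ of the product at $0$ is then a polynomial function of at most $k\binom{r+1+d}{d}$ Taylor coefficients of the potentials. On the other hand, the Taylor polynomials of the small compactly supported perturbations of $\Id$ which fix $0$ fill an open set of dimension $d\binom{r+d}{d}-d$. For large $r$ the second number exceeds the first. By Sard's theorem, some such perturbation is not a product of $k$ Brenier maps on any neighbourhood of $0$.
\end{example}

For compactly supported maps which are $C^1$-close to the identity, Lemma~\ref{three} and the proof of Lemma~\ref{basic}(i) give $3d$ factors, so there the correct order is $d$. Two questions remain open.
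\ding{192} Is the optimal number of factors in Theorem~\ref{main} also of order $d$?
\ding{193} In the plane, is the winding of chords in Example~\ref{plane} the only obstruction to a bounded factorization?

\end{document}
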